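\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times,geometry,amsmath,amssymb,amsthm,natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\med}{\mathrm{med}}
\newcommand{\D}{\mathcal{D}}

\title{Strategyproof Facility Location with Richer Action Spaces:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider locating one facility on the line when each agent holds several locations and may misstate, replicate or hide them. Yan and Chen characterized the deterministic mechanisms that are anonymous, efficient and strategyproof as medians of the agents' own medians and $n-1$ constants. We give a short, self-contained proof, consisting of one lemma and a count. The statement needs a correction when an agent's median can be an interval: with its constant tie-breaking weight, it fails in both directions for every $n\ge2$. We prove it unchanged for unique medians. For arbitrary reports, we prove that the formula is necessary once the weight may depend on the profile, and we determine exactly which mechanisms have the three properties.
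\end{abstract}

\section{Introduction}

A planner must place a facility on the real line for $n$ agents. If each agent reports the peak of a single-peaked preference, then the anonymous, efficient and strategyproof rules are those that take the median of the reports and $n-1$ fixed points, called phantoms \citep{moulin80}.

\citet{yanchen} study agents who each hold several locations and pay the sum of their distances to the facility. An agent may report any number of locations, with any values. Their main theorem (Theorem 4.1 there) says that the same rules arise, applied to one median of each report. The difficulty is that a mechanism sees much more than these medians. Their proof first shows that an agent who keeps her median fixed can reach at most two outputs outside it. It then excludes the two-output case by an induction on the number of agents to one side, with a repeated replacement procedure inside both the base case and the inductive step. Finally it invokes Moulin's theorem.

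We replace all three stages by one comparison of two profiles (Lemma~\ref{lem:key}). Its proof gathers the agents who matter into two blocks, each reporting a single point. We then define the phantoms directly from the mechanism and obtain the median formula by counting. We never need to show that a mechanism depends only on the agents' medians, and we use no outside result, not even Moulin's theorem.

The printed statement cannot be proved literally. It represents a median interval by a fixed convex combination of its endpoints, a choice that Yan and Chen describe as a simplification. For $n\ge2$ this makes both implications false (Example~\ref{ex:false}). Theorem~\ref{thm:main} is the corrected statement, and it contains the original equivalence for unique medians. Theorem~\ref{thm:ties}, a supplement derived from the same lemma, restores an exact equivalence for arbitrary reports. The lemma also handles manipulation alone, when all agents hold equally many locations, and group strategyproofness.

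\subsection{Related Work}

We know of no proof for this model other than that of \citet{yanchen}. Agents with several locations were considered earlier by \citet{pt09} and \citet{dfp10}.

The closest classical result is due to \citet{bj83}. For Euclidean preferences on the line, they show that a unanimous strategyproof rule is \emph{uncompromising}: an agent who stays on one side of the output cannot move it. Lemma~\ref{lem:key} is a form of this property that allows many agents to change at once and allows intervals of optima. On the full single-peaked domain, dependence on the peaks alone is derived by \citet{bj94}, \citet{ching97} and \citet{weymark11}. \citet{moulin84} and \citet{berga98} treat single-plateau preferences and their tie-breaking, the latter for rules assumed to depend only on the plateaus.

Several of our devices have precedents. Moving a block of agents to one point, one agent at a time, is standard; see for example \citet{lu10}. The stepping argument in our lemma resembles the two-agent argument of \citet[Lemma 3.1]{kv26} for finitely many candidate sites. \citet{dpp26} hold completely indifferent agents fixed and apply efficiency to the rest, as we do within an interval. Theorem~\ref{thm:ties} adapts the curve representation of \citet[Theorem 7]{jlpv} to ties. Its proof uses Moulin's idea of reading the phantoms off extreme profiles.

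\section{The Model}

We use the model of \citet{yanchen} with identifying locations, in which the planner knows which locations were reported together.

\paragraph{Notations.}
Let $[n]=\{1,\dots,n\}$ and $\overline{\mathbb R}=\mathbb R\cup\{\pm\infty\}$. The median $\med$ of an odd number of values is the middle one. For an even number it is the closed interval between the two middle ones. For $\alpha\in\overline{\mathbb R}^{\,n-1}$ and $x\in\mathbb R^n$, put
\[
M_\alpha(x)=\med(x_1,\dots,x_n,\alpha_1,\dots,\alpha_{n-1}).
\]
This function is continuous and nondecreasing in $x$, and lies between $\min_i x_i$ and $\max_i x_i$.

\paragraph{Facility location problems.}
A \emph{report} $D_i$ is a nonempty finite multiset of reals, and a \emph{profile} is $\D=(D_1,\dots,D_n)$. A mechanism $\pi$ maps profiles to $\mathbb R$. An agent whose true locations are $D_i$ has loss $l(z,D_i)=\sum_{y\in D_i}|z-y|$ at the output $z$. We write
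\[
[a_i,b_i]=\med(D_i),\qquad a=(a_i)_{i\in[n]},\qquad b=(b_i)_{i\in[n]},\qquad A=\max_i a_i,\qquad B=\min_i b_i,
\]
and use primes for a second profile $\D'$. The slope of the loss at $z$ is the number of the agent's locations below $z$ minus the number above. So the loss strictly decreases up to $a_i$, is constant on $[a_i,b_i]$, and strictly increases afterwards.

\paragraph{Strategic considerations.}
By combining manipulation, replication and hiding, an agent can send any report. All three are allowed except in Section~\ref{sec:mani}.

\paragraph{Desirable properties of mechanisms.}
A mechanism is \textbf{strategyproof} if, whatever the others report, no report gives an agent a smaller loss than her true one. It is \textbf{group strategyproof} if no joint misreport lowers the loss of every member of a coalition. It is \textbf{anonymous} if permuting the reports never changes the output. It is \textbf{efficient} if its output is always Pareto optimal, meaning that no other point lowers one loss without raising another.

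\begin{proposition}\label{prop:pareto}
The Pareto optimal points form the closed interval with endpoints $A$ and $B$.
\end{proposition}

\begin{proof}
If $A\le B$, the points of $[A,B]$ are exactly those that are optimal for everyone. Let $B<A$. From a point of $[B,A]$, any move to the right hurts an agent with $b_i=B$, and any move to the left hurts one with $a_i=A$. A point below $B$ is dominated by $B$, and a point above $A$ by $A$.
\end{proof}

\section{Strategyproof Mechanisms for Identifying Locations}

Theorem 4.1 of \citet{yanchen} asserts that $\pi$ is anonymous, efficient and strategyproof if and only if there are constants $\alpha\in\overline{\mathbb R}^{\,n-1}$ and $\beta\in[0,1]$ such that $\pi$ equals
\begin{equation}\label{eq:yc}
\pi_{\alpha,\beta}(\D)=M_\alpha\bigl(\beta a+(1-\beta)b\bigr).
\end{equation}
We first prove our lemma, then the corrected theorem, and then show that the correction is needed.

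Every strategyproof mechanism has the following property.
\begin{quote}
(S) If some agents all switch their reports to $\{x\}$, the output does not get farther from $x$.
\end{quote}
Indeed, let them switch one at a time. If one switch increased the distance, an agent with true locations $\{x\}$ would gain by sending the old report.

\begin{lemma}\label{lem:key}
Let $\pi$ be efficient and strategyproof. If $\pi(\D)<\pi(\D')$, then some agent $i$ with $D_i\ne D_i'$ satisfies $a_i\le\pi(\D)$ and $b_i'\ge\pi(\D')$.
\end{lemma}

\begin{proof}
Choose coordinates so that $\pi(\D)=0$ and $\pi(\D')=1$, and suppose there is no such agent. Let
\[
R=\{i: a_i>0\},\qquad L=\{i\notin R: b_i'<1\}.
\]
Every other agent has the same report in both profiles, and its median interval contains $[0,1]$. Freeze these reports. Since $\D\neq\D'$, the set $L\cup R$ is nonempty.

For $0\le x\le y\le1$, let $f(x,y)$ be the output when the agents in $L$ report $\{x\}$ and those in $R$ report $\{y\}$. Efficiency gives
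\begin{equation}\label{eq:hull}
x\le f(x,y)\le y,
\end{equation}
because moving an output outside $[x,y]$ to the nearer endpoint helps all of $L\cup R$ and hurts no frozen agent. We show that $f(0,1)=0$.

\paragraph{Step 1: $f(0,t)=0$ for some $t\in(0,1]$.}
Choose $t\in(0,1]$ with $2t\le a_i$ for all $i\in R$. Starting from $\D$, switch $L$ to $\{0\}$. By (S), the output stays $0$. Now switch the agents $i\in R$ to $\{t\}$ one at a time. If the output is $0$ before $i$ switches, then by (S) it lies in $[0,2t]\subseteq[0,a_i]$ afterwards. A positive output would make the switch a profitable lie for an agent with true locations $D_i$. So the output stays $0$ throughout.

\paragraph{Step 2: if $f(0,t)=0$ with $t\in(0,1]$, then $f(0,s)=0$ for $s=\min(3t/2,1)$.}
By (\ref{eq:hull}), $f(0,s)\in[0,2t)$. Switching $R$ from $\{s\}$ to $\{t\}$ takes the output to $0$, so (S) gives $|f(0,s)-t|\ge t$. Hence $f(0,s)=0$.

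\medskip
Finitely many applications of Step 2 give $f(0,1)=0$. The mirror-image argument starts from $\D'$, switches $R$ to $\{1\}$, and uses $b_i'<1$ on $L$. It gives $f(1-t,1)=1$ for a small $t>0$, and then $f(0,1)=1$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
For facility location on the line with $n\ge1$ agents holding multiple locations:
\begin{enumerate}
\item[(i)] If $\pi$ is anonymous, efficient and strategyproof, then there is $\alpha\in\overline{\mathbb R}^{\,n-1}$ such that, for all $\D$,
\begin{equation}\label{eq:sandwich}
M_\alpha(a)\le\pi(\D)\le M_\alpha(b).
\end{equation}
Equivalently, $\pi$ is given by (\ref{eq:yc}) with a weight $\beta=\beta(\D)\in[0,1]$.
\item[(ii)] For all constants $\alpha$ and $\beta$, the mechanism $\pi_{\alpha,\beta}$ is anonymous and strategyproof. The mechanism $\hat\pi_{\alpha,\beta}(\D)=\med(A,B,\pi_{\alpha,\beta}(\D))$ is anonymous, efficient and strategyproof, and satisfies (\ref{eq:sandwich}) with the same $\alpha$.
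\item[(iii)] If true and reported multisets are restricted to those with a unique median, then $\pi$ is anonymous, efficient and strategyproof if and only if, for some $\alpha$ and all $\D$,
\[
\pi(\D)=\med\bigl(\med(D_1),\dots,\med(D_n),\alpha_1,\dots,\alpha_{n-1}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $k\in[n-1]$, define
\[
\alpha_k=\inf\{\pi(\D):\ a_i>\pi(\D)\text{ for at least $k$ agents } i\},
\]
with $\inf\emptyset=+\infty$. We prove the lower bound at an arbitrary profile $\D$, and the upper bound at an arbitrary profile $\D'$.

Let $z=\pi(\D)$, and let exactly $k$ agents have $a_i>z$. Efficiency gives $k<n$. By definition $\alpha_1,\dots,\alpha_k\le z$, and $n-k$ of the $a_i$ are at most $z$. These are $n$ of the $2n-1$ entries of the median, so $M_\alpha(a)\le z$.

Let $z'=\pi(\D')$, and let exactly $k$ agents have $b_i'\ge z'$. Efficiency gives $k\ge1$. Suppose that $\alpha_j<z'$ for some $j\ge k$. Then some profile $\D$ has $\pi(\D)<z'$ and at least $k$ agents with $a_i>\pi(\D)$. By anonymity we may permute $\D$ so that these include all $k$ agents with $b_i'\ge z'$. This contradicts Lemma~\ref{lem:key}. So the $n-k$ phantoms $\alpha_k,\dots,\alpha_{n-1}$ are at least $z'$, as are $k$ of the $b_i'$. Hence $M_\alpha(b')\ge z'$.

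As $\beta$ runs over $[0,1]$, the value (\ref{eq:yc}) runs over $[M_\alpha(a),M_\alpha(b)]$, which gives the equivalent form.

(ii) Anonymity is clear. Both mechanisms are built by minima, maxima and odd medians from constants and the inputs $a_i$, $b_i$ and $\beta a_i+(1-\beta)b_i$. Whether such an expression exceeds a number $z$ depends only, and monotonically, on the set of inputs that exceed $z$. Let $z$ be the output when agent $i$ is truthful. If $z<a_i$, all three of her inputs already exceed $z$. Any misreport therefore leaves the output at most $z$, which does not help her. The case $z>b_i$ is symmetric, and otherwise $z$ is optimal for her. So both mechanisms are strategyproof.

Proposition~\ref{prop:pareto} shows that $\hat\pi_{\alpha,\beta}$ is efficient. It satisfies (\ref{eq:sandwich}) because $A$ and $\pi_{\alpha,\beta}(\D)$ are at least $M_\alpha(a)$, while $B$ and $\pi_{\alpha,\beta}(\D)$ are at most $M_\alpha(b)$.

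(iii) The proofs of Lemma~\ref{lem:key} and (i) introduce only singleton reports, so they hold on this domain. Here $a=b$, and (\ref{eq:sandwich}) is the required equality. Conversely, $M_\alpha(a)$ lies between $B=\min_i a_i$ and $A=\max_i a_i$, so it equals $\hat\pi_{\alpha,\beta}(\D)$ and (ii) applies.
\end{proof}

\begin{example}\label{ex:false}
For $n\ge2$, both implications fail with a constant $\beta$. Suppose that $\beta<1$ and some $\alpha_k>-\infty$, and choose a real $u<\alpha_k$. Let one agent report $\{u\}$ and all others report $\{u,u+1\}$. The only Pareto optimal point is $u$. But $n$ entries of the median in (\ref{eq:yc}) exceed $u$, so $\pi_{\alpha,\beta}$ is not efficient. This refutes the ``if'' direction.

Symmetrically, efficiency fails if $\beta>0$ and some $\alpha_k<+\infty$. So an efficient $\pi_{\alpha,\beta}$ has all phantoms at $-\infty$ or all at $+\infty$, and on singleton reports it returns the minimum or the maximum. Now take $\hat\pi_{\alpha,\beta}$ with all phantoms at $0$. It has all three properties, yet returns $0$ at $(\{-1\},\{1\},\dots,\{1\})$. This refutes the ``only if'' direction.
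\end{example}

\subsection{Tie-breaking}

Theorem~\ref{thm:main} determines the output up to the choice of $\beta(\D)$. To describe the admissible mechanisms exactly, we let the phantoms depend on the reports of the indifferent agents. At a point $t\in\mathbb R$, call a report $D_i$ \emph{right} if $t<a_i$, \emph{tied} if $a_i\le t<b_i$, and \emph{left} if $b_i\le t$. Write $F+C$ for a multiset $F$ of reports with the report $C$ added.

\begin{definition}
A \textbf{phantom table} assigns a value $\alpha_k(F)\in\overline{\mathbb R}$ to each multiset $F$ of at most $n$ reports and each integer $0\le k\le n-|F|$, so that whenever $|F|<n$:
\begin{enumerate}
\item[(T1)] $\alpha_0(F)=-\infty$ and $\alpha_{n-|F|}(F)=+\infty$;
\item[(T2)] $\alpha_k(F)\le\alpha_k(F+C)\le\alpha_{k+1}(F)$ for every report $C$ and $0\le k<n-|F|$.
\end{enumerate}
For a profile $\D$, put $h_\D(t)=\alpha_k(F)$, where $k$ is the number of its reports that are right at $t$, and $F$ is the multiset of those tied at $t$.
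\end{definition}

\begin{theorem}\label{thm:ties}
With arbitrary reports, a mechanism $\pi$ is anonymous, efficient and strategyproof if and only if there is a phantom table such that $\pi(\D)=\sup\{t\in\mathbb R:h_\D(t)>t\}$ for all $\D$.
\end{theorem}

The proof is in Appendix~\ref{app}. When all medians are unique, no report is ever tied, and the formula is the median with phantoms $\alpha_1(\emptyset),\dots,\alpha_{n-1}(\emptyset)$.

\subsection{Strategyproofness w.r.t.\ Manipulation Only}\label{sec:mani}

\citet[Theorem 4.2]{yanchen} treat manipulation alone in a separate appendix, with one argument for an odd number of locations and another for an even number. Here no new argument is needed.

\begin{corollary}
Suppose that every agent holds, and must report, exactly $m$ locations. Then Theorems~\ref{thm:main} and~\ref{thm:ties} hold for strategyproofness w.r.t.\ manipulation. In particular, for odd $m$ the equivalence in Theorem~\ref{thm:main}(iii) holds with no further restriction.
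\end{corollary}

\begin{proof}
In the proofs, replace each singleton $\{x\}$ by $m$ copies of $x$. This multiplies its loss by $m$ and changes no comparison. For odd $m$, every median is unique.
\end{proof}

\section{Group Strategyproof Mechanisms for Identifying Locations}

The next corollary shows that our characterizations are unchanged if group strategyproofness is required. It gives the corrected form of Theorem 5.1 of \citet{yanchen}.

\begin{corollary}
Every efficient and strategyproof mechanism is group strategyproof.
\end{corollary}

\begin{proof}
Let a coalition change the profile from $\D$, where its members are truthful, to $\D'$. If the output increases, Lemma~\ref{lem:key} gives a member with $a_i\le\pi(\D)$, and she does not gain. If it decreases, the lemma with the profiles exchanged gives a member with $b_i\ge\pi(\D)$, and she does not gain.
\end{proof}

\section{Future Directions}

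Lemma~\ref{lem:key} uses efficiency only through (\ref{eq:hull}). Without efficiency it is false: with a single agent, a strategyproof mechanism may return whichever of two fixed sites she prefers. \citet{mm11} describe such jumps for symmetric single-peaked preferences. It would be interesting to know whether a two-block argument gives a short description of them for agents with multiple locations.

\appendix
\section{Proof of Theorem~\ref{thm:ties}}\label{app}

Call a change of one report \emph{downward at $t$} if the old report is right at $t$ or the new one is left at $t$.

\paragraph{Sufficiency.}
Fix a table, and let $\pi(\D)$ be the supremum in the theorem. By (T2), a downward change at $t$ does not increase $h_\D(t)$. As $t$ grows, each report moves forward in the order right, tied, left. So $h_\D$ is a nonincreasing, right-continuous step function, and therefore
\[
\pi(\D)>t\iff h_\D(t)>t .
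\]
For $t<\min(A,B)$, some report is right and none is left, so $h_\D(t)=+\infty$ by (T1). Likewise $h_\D(t)=-\infty$ for $t\ge\max(A,B)$. Thus $\pi(\D)$ lies between $A$ and $B$, and $\pi$ is efficient. It is clearly anonymous.

Let $z=\pi(\D)$. If $z<a_i$, any change by agent $i$ is downward at $z$, so the output stays at most $z$. If $z>b_i$, reversing any change by $i$ is downward at every $t\in[b_i,z)$. The new output therefore exceeds every such $t$, and is at least $z$. Hence $\pi$ is strategyproof.

\paragraph{Necessity.}
Let $\pi$ have the three properties. For profiles that differ in one report, Lemma~\ref{lem:key} gives:
\begin{quote}
($*$) If the output is at most $t$, it remains so after a downward change at $t$.
\end{quote}
Let $p_T(F,k)$ be the output at the profile consisting of $F$, $k$ reports $\{T\}$, and $n-|F|-k$ reports $\{-T\}$. This is well defined by anonymity. For $T>|t|$ and $k<n-|F|$, ($*$) gives
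\[
p_T(F,k+1)\le t\ \Longrightarrow\ p_T(F+C,k)\le t\ \Longrightarrow\ p_T(F,k)\le t .
\]
So the values $\alpha_k(F)=\limsup_{T\to\infty}p_T(F,k)$ satisfy (T2). Reset the entries named in (T1) to the infinite values required there. This preserves each inequality in (T2): if its larger side is reset to $-\infty$ then so is its smaller side, and if its smaller side is reset to $+\infty$ then so is its larger side. We now have a phantom table.

Fix $\D$ and $t$. Let $z=\pi(\D)$, and let $k$ and $F$ be as in the definition of $h_\D(t)$. For $T>|t|$, replace each right report by $\{T\}$ and each left report by $\{-T\}$. These changes and their reversals are all downward at $t$. By ($*$), $p_T(F,k)\le t$ if and only if $z\le t$. Consequently
\[
h_\D(t)\le t\quad\text{for } t\ge z,\qquad\qquad h_\D(t)\ge t\quad\text{for } t<z .
\]
The reset entries obey these bounds too. An entry reset to $-\infty$ is used only when $t\ge\max(A,B)\ge z$, and one reset to $+\infty$ only when $t<\min(A,B)\le z$. Finally, for $t<t'<z$ we have $h_\D(t)\ge h_\D(t')\ge t'>t$. Hence $\{t:h_\D(t)>t\}=(-\infty,z)$, whose supremum is $z$. \qed

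\end{document}
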